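\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{hyperref}
\newcommand{\sg}{\mathop{\mathrm{sg}}\nolimits}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}\nolimits}
\newcommand{\Pf}{\mathop{\mathrm{Pf}}\nolimits}
\newcommand{\var}{\mathop{\mathrm{var}}\nolimits}
\newcommand{\Ns}{N_{\mathrm{s}}}

\begin{document}

\title[]{An Elementary Solution of the Brownian Motion Model for Transmission Eigenvalues in the Orthogonal-Unitary and Symplectic-Unitary Crossovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Brownian motion model for the breaking of time-reversal symmetry in a chaotic cavity with two ideal leads. Kumar and Pandey obtained the joint density and all correlation functions of its transmission eigenvalues by constructing skew-orthogonal polynomials. We give a short proof of their result for both the orthogonal-unitary and symplectic-unitary crossovers, with arbitrary numbers of channels (even in the symplectic case). An integration by parts shows that the joint density is one Slater determinant times the sum of all Slater determinants of the dual basis, each with coefficient one. The Pfaffian correlation functions, with their explicit kernels, then follow by counting inversions. No skew-orthogonal polynomials are constructed, no matrix is inverted, and odd dimensions need no separate argument. We also recover the exact average conductance, average shot-noise power and variance of conductance, and give the variance of shot-noise power both exactly and for large numbers of channels.
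\end{abstract}

\pacs{73.23.-b, 05.45.Mt, 02.10.Yn}

\maketitle

%~~~~~~~~~~~~~~~~~~~~~ Section I ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Introduction}

The conductance and shot noise of a mesoscopic cavity are determined by its transmission eigenvalues. For a chaotic cavity with ideal leads these form a Jacobi ensemble of random matrix theory \cite{Bnkr,For}. The ensemble is orthogonal (OE) or symplectic (SE) when time-reversal symmetry holds, and unitary (UE) when it is fully broken. Dyson's Brownian motion \cite{Dys62} interpolates between these cases through a parameter $\tau$.

The OE-UE and SE-UE crossovers were first solved for the Gaussian and circular ensembles \cite{PM,PS}, and later for the other classical weights \cite{FNH,SKP}. Frahm and Pichard derived the Brownian motion of the transmission eigenvalues \cite{KFP1} and solved the OE-UE crossover for equal leads \cite{KFP2}. Kumar and Pandey \cite{KP} solved both crossovers for arbitrary leads. Their main result is the joint probability density (jpd), together with a quaternion determinant formula, with explicit kernels, for every correlation function. They evolve a Pfaffian jpd and construct three families of skew-orthogonal polynomials: for the OE in even dimension, for the OE in odd dimension, and for the SE. They then apply Dyson's integration theorems \cite{Dys70} and resum the kernels.

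The shortest general route to such formulas known to us is that of Tracy and Widom \cite{TW}; see also \cite{Rains,BR}. It dispenses with Dyson's theorems and uses instead de Bruijn's integrals \cite{dB} and the expansion of a Fredholm determinant or Pfaffian. The kernels come out in terms of the inverse of an antisymmetric moment matrix, which must still be evaluated and inverted. Odd dimensions require a bordered matrix or a limiting procedure \cite{Sin,FM}.

Our purpose is to show that for the transmission problem these steps can be left out. The proof rests on two observations. First, with a suitable normalization of the Jacobi polynomials, all the coefficients in the eigenfunction expansion of the jpd are equal, because the difference of two neighbouring coefficients vanishes on integration by parts. Second, integrating variables out of such an expansion leaves only signs of permutations, and these signs are Pfaffians. As in \cite{KP}, the Fokker-Planck equation and the initial ensembles define the model. Beyond these we use only the textbook properties of Jacobi polynomials listed in appendix A.

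Several ingredients have earlier sources. The reduction to free fermions is used in \cite{KFP1,KFP2,KP}, and the eigenfunctions are the known determinantal multivariate Jacobi polynomials; see \cite{Dem}. The use of a first-order differential relation to link the three symmetry classes is familiar from \cite{AFNM}. The particular relation we need is equivalent to lemma 4 of Forrester and Rains \cite{FR}, who derive from it factorized integrals and skew-orthogonal polynomials for the same weights. The Pfaffian form of the sign of a permutation is in \cite{dB}, and that of a sum of all minors is in \cite{Ok,St}. The sum of all Slater determinants is the free boundary state of the Pfaffian Schur process \cite{BR,BBNV}, and our sign identity (\ref{sign}) is an elementary counterpart of Wick's lemma for that state \cite{BBNV}. All of these facts are proved below to the extent that they are used. Our contribution is to identify the crossover ensembles directly with such a sum and to read the kernels off from it.

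In section \ref{secBM} we define the model, state the theorem and reduce the jpd to a product formula at $\tau=0$. In section \ref{secCC} we derive the correlation functions and the transport moments for both crossovers at once. The product formula is proved for the OE in section \ref{secOU} and for the SE in section \ref{secSU}. Section \ref{secUCF} treats the variance of shot-noise power and the limit of many channels, and section \ref{secC} concludes. Appendix B translates our kernels into the notation of \cite{KP}.

%~~~~~~~~~~~~~~~~~~~~~ Section II ~~~~~~~~~~~~~~~~~~~~~~~~
\section{The Brownian Motion Model}
\label{secBM}

Let the leads carry $N_1$ and $N_2$ channels, and put
\begin{equation}
N=\min(N_1,N_2),\qquad a=|N_1-N_2|,\qquad \Ns=N_1+N_2 .
\end{equation}
There are $N$ transmission eigenvalues $T_j\in[0,1]$, which we take unordered. All integrals run over $[0,1]$ in each variable, and $\Delta_N=\prod_{i<j}(T_j-T_i)$.

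The initial ensembles are as follows \cite{Bnkr,For}. For the OE the jpd is proportional to
\begin{equation}
\label{OE}
|\Delta_N(\{T\})|\prod_{j=1}^N T_j^{(a-1)/2}.
\end{equation}
For the SE we count Kramers partners separately, so that $N_1$ and $N_2$ are even. The eigenvalues are $y_1,y_1,\ldots,y_{N/2},y_{N/2}$, and the jpd of the $y_j$ is proportional to
\begin{equation}
\label{SE}
\Delta_{N/2}(\{y\})^4\prod_{j=1}^{N/2} y_j^{a+1}.
\end{equation}
Both ensembles evolve towards $\mathcal{P}_{\mathrm{eq}}\propto\Delta_N^2\prod_jT_j^a$ under the Fokker-Planck equation of \cite{KFP1,KP}. We write it as an equation for the averages of symmetric polynomials $\Phi$, a form which also accommodates the degenerate initial condition (\ref{SE}). With $\partial_j=\partial/\partial T_j$,
\begin{equation}
\label{FP}
\fl\qquad
\frac{d}{d\tau}\langle\Phi\rangle_\tau=\langle\mathcal{D}\Phi\rangle_\tau,\qquad
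\mathcal{D}\Phi=\frac{1}{\mathcal{P}_{\mathrm{eq}}}\sum_{j=1}^N\partial_j\Big[T_j(1-T_j)\mathcal{P}_{\mathrm{eq}}\,\partial_j\Phi\Big].
\end{equation}
The $n$-level correlation function of the jpd $\mathcal{P}(\{T\};\tau)$ is
\begin{equation}
\mathcal{R}_n(T_1,\ldots,T_n;\tau)=\frac{N!}{(N-n)!}\int\mathcal{P}(\{T\};\tau)\,dT_{n+1}\cdots dT_N .
\end{equation}

Let $P_n(T)$ denote the Jacobi polynomial $P_n^{0,a}(2T-1)$, and let
\begin{equation}
d_n=2n+a+1,\qquad \varepsilon_n=n(n+a+1).
\end{equation}
The two crossovers will differ only through the constants
\begin{equation}
\label{cn}
c_n=c_n(\tau)=\cases{(-1)^n e^{-\varepsilon_n\tau}/d_n & for OE-UE,\\
e^{-\varepsilon_n\tau} & for SE-UE.\\}
\end{equation}
By (\ref{ortho}) the functions
\begin{equation}
\label{phipsi}
\phi_n(T)=P_n(T)/c_n,\qquad \psi_n(T)=c_nd_nT^aP_n(T)
\end{equation}
are biorthogonal, $\int\phi_m\psi_n=\delta_{mn}$. With $\eta_k=(-1)^{N-1-k}$ and $\sgn(0)=0$ we define the kernels
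\begin{eqnarray}
\label{SN}
S_N(T,T')=\sum_{k=0}^{N-1}\phi_k(T)\Big[\psi_k(T')+\eta_k\sum_{l=N}^\infty\psi_l(T')\Big],\\
\label{AN}
A_N(T,T')=\sum_{k,k'=0}^{N-1}\eta_k\eta_{k'}\sgn(k'-k)\,\phi_k(T)\phi_{k'}(T'),\\
\label{BN}
B_N(T,T')=\sum_{l,l'=N}^{\infty}\sgn(l'-l)\,\psi_l(T)\psi_{l'}(T').
\end{eqnarray}
For $\tau>0$ the bound (\ref{bound}) gives $\sum_l\sup|\psi_l|<\infty$. Hence these series, and those below, converge absolutely and uniformly. The result to be proved is the following.

\medskip\noindent
{\bf Theorem} (Kumar and Pandey \cite{KP}). {\it Let $N_1,N_2$ be positive integers, both even in the SE-UE case, and let $\tau>0$. For both crossovers the jpd is
\begin{equation}
\label{jpd}
\mathcal{P}(\{T\};\tau)=\frac{1}{N!}\det[\phi_{i-1}(T_j)]\sum_{0\le l_1<\cdots<l_N}\det[\psi_{l_i}(T_j)],
\end{equation}
where $i,j=1,\ldots,N$. For $1\le n\le N$ the correlation functions are
\begin{equation}
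\label{Rn}
\fl\qquad
\mathcal{R}_n(T_1,\ldots,T_n;\tau)=\Pf\left(\begin{array}{cc}
A_N(T_i,T_j) & S_N(T_i,T_j)\\
-S_N(T_j,T_i) & B_N(T_i,T_j)
\end{array}\right)_{i,j=1,\ldots,n}.
\end{equation}
At $\tau=0$ the same formulas hold after termwise integration against any polynomial.}
\medskip

The last assertion follows from the others by letting $\tau\to0$, since only finitely many terms survive such an integration.

We begin with the jpd. For $l=(l_1<\cdots<l_N)$ let
\begin{equation}
\Phi_l=\frac{\det[P_{l_i}(T_j)]}{\det[P_{i-1}(T_j)]}.
\end{equation}
The denominator is a constant multiple of $\Delta_N$, and the numerators span the antisymmetric polynomials. Hence the $\Phi_l$ span the symmetric polynomials.

Let $D_j$ be the Jacobi operator (\ref{ode}) acting on $T_j$. The product rule gives
\begin{equation}
\Delta_N\,\mathcal{D}\Phi=\sum_jD_j(\Delta_N\Phi)-\Phi\sum_jD_j\Delta_N .
\end{equation}
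Since $DP_n=-\varepsilon_nP_n$, it follows that $\mathcal{D}\Phi_l=-\sum_i(\varepsilon_{l_i}-\varepsilon_{i-1})\Phi_l$. By (\ref{FP}) and (\ref{cn}), the product formula
\begin{equation}
\label{prod}
\langle\Phi_l\rangle_\tau=\prod_{i=1}^N\frac{c_{l_i}(\tau)}{c_{i-1}(\tau)}
\end{equation}
therefore holds for all $\tau$ once it holds at $\tau=0$. That case is proved in sections \ref{secOU} and \ref{secSU}, independently of what comes between.

Now multiply the right-hand side of (\ref{jpd}) by $\Phi_l$ and integrate. We have
\begin{equation}
\Phi_l\det[\phi_{i-1}(T_j)]=\det[\phi_{l_i}(T_j)]\prod_i\frac{c_{l_i}}{c_{i-1}} .
\end{equation}
By biorthogonality, $\int\det[\phi_{l_i}(T_j)]\det[\psi_{m_i}(T_j)]=N!\,\delta_{lm}$ for increasing sequences $l,m$. The integral is thus the right-hand side of (\ref{prod}). So the two sides of (\ref{jpd}) give the same integral to every symmetric polynomial. Both are symmetric finite signed measures on $[0,1]^N$, and by the Weierstrass approximation theorem they coincide.

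%~~~~~~~~~~~~~~~~~~~~~ Section III ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Correlation Functions and Conductance Properties}
\label{secCC}

We now deduce (\ref{Rn}) from (\ref{jpd}), using only biorthogonality. For a finite list $s$ of numbers let $\sg(s)=\prod_{i<j}\sgn(s_j-s_i)$. If the list has even length, then
\begin{equation}
\label{sgPf}
\sg(s)=\Pf[\sgn(s_j-s_i)].
\end{equation}
Indeed, both sides are antisymmetric in the $s_i$. For increasing $s$, expansion of the Pfaffian along its first row gives $1-1+\cdots+1=1$ by induction.

Let $k_1,\ldots,k_n\in\{0,\ldots,N-1\}$ and $l_1,\ldots,l_n\ge0$. If the $k_i$ are distinct, take the list $(0,1,\ldots,N-1)$, simultaneously overwrite each entry $k_i$ by $l_i$, and let $\sigma(k;l)$ be $\sg$ of the resulting list. Otherwise put $\sigma(k;l)=0$. Then $\sigma$ is antisymmetric in the $k_i$ and in the $l_i$ separately. For $n=N$ it equals $\sg(k)\sg(l)$. Expanding the determinants in (\ref{jpd}) therefore gives the case $n=N$ of
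\begin{equation}
\label{Rsum}
\mathcal{R}_n=\sum_{k_1,\ldots,k_n=0}^{N-1}\;\sum_{l_1,\ldots,l_n=0}^{\infty}\sigma(k;l)\prod_{i=1}^n\phi_{k_i}(T_i)\psi_{l_i}(T_i).
\end{equation}
The other cases follow at once. Integration over $T_i$ for $i>n$ sets $l_i=k_i$, and overwriting an entry by itself changes nothing. The $(N-n)!$ orderings of $k_{n+1},\ldots,k_N$ cancel the factorial in the definition of $\mathcal{R}_n$.

Let $\theta_l=1$ for $l\ge N$ and $\theta_l=0$ otherwise. We claim that
\begin{equation}
\label{sign}
\fl\qquad
\sigma(k;l)=\Pf\left(\begin{array}{cc}
\eta_{k_i}\eta_{k_j}\sgn(k_j-k_i) & \delta_{k_il_j}+\eta_{k_i}\theta_{l_j}\\
-\delta_{k_jl_i}-\eta_{k_j}\theta_{l_i} & \theta_{l_i}\theta_{l_j}\sgn(l_j-l_i)
\end{array}\right)_{i,j=1,\ldots,n}.
\end{equation}
The rows and columns of this matrix are labelled by the list $s=(k_1,l_1,\ldots,k_n,l_n)$. Both sides are antisymmetric in the $k_i$ and in the $l_i$. We may therefore assume that neither family has repetitions, and reorder each as convenient. We use induction on $n$, both sides being 1 for $n=0$.

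Suppose first that some $l_j<N$, say $l_n<N$. The last column then has the entries $\delta_{k_il_n}$ in the rows $k_i$, and zeros in the rows $l_i$. If $l_n$ is not among the $k_i$, this column vanishes. So does $\sigma$, because $l_n$ occurs twice in the overwritten list. If $l_n$ is among the $k_i$, we may take $k_n=l_n$. Expansion along the last column deletes the pair $(k_n,l_n)$ from the Pfaffian, and this pair has no effect on $\sigma$. The induction hypothesis applies.

Suppose next that all $l_j\ge N$, and take both families increasing. The matrix is then $[\sgn(s_j-s_i)]$ with the row and column of each $k_i$ multiplied by $\eta_{k_i}$. The list $s$ has $n(n-1)/2$ inversions, so by (\ref{sgPf}) the Pfaffian is $(-1)^{n(n-1)/2}\prod_i\eta_{k_i}$. In the overwritten list every inversion begins at some $l_i$. This entry is followed by $N-1-k_i$ others, of which exactly $n-i$ are larger. The number of inversions is thus $\sum_i(N-1-k_i)-n(n-1)/2$, which gives the same sign. This proves (\ref{sign}).

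Insert (\ref{sign}) in (\ref{Rsum}). In each term of the Pfaffian every summation index occurs in exactly one factor, so the sums can be carried out entry by entry. They produce (\ref{SN})--(\ref{BN}), and (\ref{Rn}) follows.

The same step puts the jpd in the Pfaffian form used in \cite{KP}. The sum in (\ref{jpd}) equals $\sum\sg(l)\prod_j\psi_{l_j}(T_j)$, taken over all lists $l$. For even $N$, (\ref{sgPf}) turns this into $\Pf[B_0(T_i,T_j)]$, where $B_0$ is (\ref{BN}) with the sums starting at 0. For odd $N$ we append $+\infty$ to the list, which borders the matrix by the column $\sum_{l\ge0}\psi_l(T_i)$.

We turn to the conductance $g=\sum_jT_j$ and the shot-noise power $p=\sum_jT_j(1-T_j)$. More generally, let $X=\sum_jf(T_j)$ with $f$ a polynomial. As in the study of linear statistics in \cite{BD}, we work with the banded matrix $F_{mn}=\int f\phi_m\psi_n$ of multiplication by $f$. In the next two formulas the indices range over $0\le k,k'<N\le l,l'$, and all sums are finite:
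\begin{eqnarray}
\label{mean}
\fl\qquad
\langle X\rangle=\sum_kF_{kk}+\sum_{k,l}\eta_kF_{kl},\\
\fl\qquad
\var(X)=\sum_{k,l}F_{kl}\Big(F_{lk}+\eta_k\sum_{l'}F_{ll'}-\sum_{k'}\eta_{k'}F_{k'k}\Big)\nonumber\\
\label{var}
-\sum_{k,k',l,l'}\eta_k\eta_{k'}\big[1+\sgn(k'-k)\sgn(l'-l)\big]F_{kl}F_{k'l'}.
\end{eqnarray}
The first is just $\int f(T)S_N(T,T)\,dT$. For the second, (\ref{Rn}) with $n=1,2$ gives
\begin{eqnarray}
\fl\qquad
\var(X)=\int f(T)^2S_N(T,T)-\int\!\!\int f(T)f(T')S_N(T,T')S_N(T',T)\nonumber\\
-\int\!\!\int f(T)f(T')A_N(T,T')B_N(T,T').
\end{eqnarray}
(For $N=1$ this is immediate, since $A_1=0$ and $S_1$ has rank one.) Split $F$ into blocks $F^{--},F^{-+},F^{+-},F^{++}$, where $-$ refers to indices below $N$, and let $\mathbf{1}$ be the column of ones. Multiplication by $f^2$ has the matrix $F^2$, so the first integral is
\[
\mathrm{tr}(F^{--}F^{--}+F^{-+}F^{+-})+\eta^{\mathrm{t}}(F^{--}F^{-+}+F^{-+}F^{++})\mathbf{1}.
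\]
The second is $\mathrm{tr}[(F^{--}+F^{-+}\mathbf{1}\eta^{\mathrm{t}})^2]$. The third is the sum containing the two sign factors in (\ref{var}). Subtracting gives (\ref{var}).

By (\ref{rec}), $T\phi_n=\alpha_{n+1}\phi_{n+1}+b_n\phi_n+\gamma_n\phi_{n-1}$, where $b_n=r_{n+1}-r_n$ and
\begin{equation}
\label{alpha}
\fl\qquad
r_n=\frac{n(n+a)}{2n+a},\qquad
\alpha_n=\frac{r_nc_n}{d_{n-1}c_{n-1}},\qquad
\lambda_n\equiv\alpha_n\gamma_n=\frac{r_n^2}{d_{n-1}d_n}.
\end{equation}
We set $r_0=\alpha_0=\gamma_0=\lambda_0=0$. This gives $F$ for the conductance. For the shot-noise power, a second use of the recurrence gives
\begin{eqnarray}
\fl\qquad
F_{nn}=b_n(1-b_n)-\lambda_n-\lambda_{n+1}=(2n+2+a)\lambda_{n+1}-(2n+a)\lambda_n,\nonumber\\
\label{Fp}
\fl\qquad
F_{n-1,n}=\alpha_n(1-b_{n-1}-b_n),\qquad F_{n-1,n+1}=-\alpha_n\alpha_{n+1},
\end{eqnarray}
and the transposed entries have $\gamma$ in place of $\alpha$. In the first line we used $1-b_n=(r_n+r_{n+1})/d_n$.

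In both cases the diagonal sum in (\ref{mean}) telescopes. Let $\xi=a^2/(\Ns^2-4)$, with $\xi=0$ when $a=0$. By (\ref{bn}), $b_{N-1}+b_N=1+\xi$ and $b_N-b_{N-1}=-2\xi/\Ns$. Since $r_N=N_1N_2/\Ns$, we obtain
\begin{eqnarray}
\label{g}
\fl\qquad
\langle g\rangle=\frac{N_1N_2}{\Ns}+\alpha_N,\\
\label{p}
\fl\qquad
\langle p\rangle=\frac{N_1^2N_2^2}{\Ns(\Ns^2-1)}+\alpha_N\left(\alpha_{N-1}-\alpha_{N+1}-\xi\right),\\
\label{vg}
\fl\qquad
\var(g)=\frac{N_1^2N_2^2}{\Ns^2(\Ns^2-1)}+\alpha_N\left(\alpha_{N-1}-\alpha_N+\alpha_{N+1}-\frac{2\xi}{\Ns}\right).
\end{eqnarray}

%~~~~~~~~~~~~~~~~~~~~~ Section IV ~~~~~~~~~~~~~~~~~~~~~~~~
\section{OE-UE Crossover}
\label{secOU}

It remains to prove (\ref{prod}) at $\tau=0$. One identity serves for both initial ensembles. Let
\begin{equation}
u_n=T^{(a+1)/2}P_n,\qquad v_n=d_nT^{(a-1)/2}P_n,
\end{equation}
so that $\int u_mv_n=\delta_{mn}$, $u_n(0)=0$ and $u_n(1)=1$. The derivative $u_n'$ is $T^{(a-1)/2}$ times a polynomial of degree $n$. It is therefore a combination of $v_0,\ldots,v_n$, and $\int u_n'u_m=0$ for $m>n$. Since $\int(u_nu_m)'=1$, the coefficient $\int u_n'u_m$ of $v_m$ is $1/2$ for $m=n$ and 1 for $m<n$. Thus $u_n'=v_0+\cdots+v_{n-1}+v_n/2$, and the difference $h_n=u_{n+1}-u_n$ satisfies
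\begin{equation}
\label{h}
h_n(0)=h_n(1)=0,\qquad 2h_n'=v_n+v_{n+1}.
\end{equation}
In particular,
\begin{equation}
\label{horth}
\int h_nv_m=\int h_n'u_m=0\qquad(m\ne n,n+1).
\end{equation}

By a \emph{step} we mean replacing an entry $n$ of an increasing sequence $l$ by $n+1$, where $n+1$ does not occur in $l$. Every $l$ is reached from $(0,\ldots,N-1)$ in $\sum_i(l_i-i+1)$ steps, by moving the largest entry first. Since $\Phi_{(0,\ldots,N-1)}=1$, it suffices to find the effect of one step.

For the OE, the ratio of $|\Delta_N|$ in (\ref{OE}) to the denominator of $\Phi_l$ is a constant times $\sg(T_1,\ldots,T_N)$. The $N!$ terms of the numerator then contribute equally, and
\begin{equation}
\fl\qquad
\langle\Phi_l\rangle_0=\frac{C\,Z(l)}{\prod_id_{l_i}},\qquad
Z(l)=\int\sg(T_1,\ldots,T_N)\prod_{j=1}^Nv_{l_j}(T_j)\,dT_j,
\end{equation}
with $C$ independent of $l$. We show that a step reverses the sign of $Z$. As $Z$ is antisymmetric, we may put the moving entry first. By (\ref{h}),
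\begin{equation}
\label{Zstep}
\fl\quad
Z(n,l_2,\ldots)+Z(n+1,l_2,\ldots)=2\int\sg(T_1,\ldots,T_N)\,h_n'(T_1)\,dT_1\prod_{j=2}^Nv_{l_j}(T_j)\,dT_j .
\end{equation}
As a function of $T_1$, the sign is piecewise constant. Its jump at $T_1=T_j$ is $-2(-1)^j\sg(T_2,\ldots,\widehat{T_j},\ldots,T_N)$, where the hat denotes omission, because there the factors comparing $T_1$ and $T_j$ with any third variable cancel. Since $h_n$ vanishes at both ends, integration by parts gives
\begin{equation}
\fl\qquad
\int\sg(T_1,\ldots,T_N)\,h_n'(T_1)\,dT_1=2\sum_{j=2}^N(-1)^jh_n(T_j)\sg(T_2,\ldots,\widehat{T_j},\ldots,T_N).
\end{equation}
The $j$th term depends on $T_j$ only through $h_n(T_j)$. Its integral against $v_{l_j}(T_j)$ vanishes by (\ref{horth}), as $l_j\ne n,n+1$. Hence (\ref{Zstep}) is zero, whatever the parity of $N$. We conclude that
\begin{equation}
\langle\Phi_l\rangle_0=\prod_{i=1}^N(-1)^{l_i-i+1}\frac{d_{i-1}}{d_{l_i}},
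\end{equation}
which is (\ref{prod}) at $\tau=0$. This completes the proof of the theorem for the OE-UE crossover.

In particular, the level density $S_N(T,T)$ is
\begin{equation}
\label{R1O}
\fl\qquad
\mathcal{R}_1(T;\tau)=T^a\sum_{k=0}^{N-1}d_kP_k(T)\Big[P_k(T)-\sum_{l=N}^\infty(-1)^{N+l}e^{-(\varepsilon_l-\varepsilon_k)\tau}P_l(T)\Big].
\end{equation}
Since $\varepsilon_n-\varepsilon_{n-1}=2n+a$, the coefficients (\ref{alpha}) are
\begin{equation}
\label{alphaO}
\fl\qquad
\alpha_{N+j}=-\frac{(N_1+j)(N_2+j)}{(\Ns+2j)(\Ns+2j+1)}\,e^{-(\Ns+2j)\tau}\qquad(j>-N).
\end{equation}
Equation (\ref{R1O}) is equation (39) of \cite{KP}. With (\ref{alphaO}), the moments (\ref{g})--(\ref{vg}) reproduce their (42)--(44) term by term.

%~~~~~~~~~~~~~~~~~~~~~ Section V ~~~~~~~~~~~~~~~~~~~~~~~~
\section{SE-UE Crossover}
\label{secSU}

Here $\Phi_l$ has to be evaluated at $T_{2j-1}=T_{2j}=y_j$. Divide its numerator and denominator by $\prod_j(T_{2j}-T_{2j-1})$ and pass to the limit. The denominator becomes a constant times $\Delta_{N/2}(\{y\})^4$, which cancels against (\ref{SE}). The numerator becomes the determinant with pairs of columns $P_{l_i}(y_j),P_{l_i}'(y_j)$. Absorbing the weights $y_j^{a+1}$, with one column operation in each pair, we get
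\begin{equation}
\label{ZS}
\langle\Phi_l\rangle_0=C'\int\det\big[u_{l_i}(y_j),\,u_{l_i}'(y_j)\big]\,dy_1\cdots dy_{N/2},
\end{equation}
with $C'$ independent of $l$.

The change of (\ref{ZS}) under a step $n\to n+1$ is the same integral with $h_n$ in place of $u_n$. Apply the Laplace expansion along the pairs of columns. Each term is a product of integrals of $2\times2$ Wronskians. One of these contains $h_n$ and some $u_m$ with $m\ne n,n+1$, and by (\ref{h}) and (\ref{horth}) it equals
\begin{equation}
\int(h_nu_m'-h_n'u_m)=-2\int h_n'u_m=0 .
\end{equation}
A step therefore changes nothing, and $\langle\Phi_l\rangle_0=1$ for every $l$. This is (\ref{prod}) at $\tau=0$, and the proof of the theorem is complete.

The level density is now
\begin{equation}
\fl\quad
\mathcal{R}_1(T;\tau)=T^a\sum_{k=0}^{N-1}P_k(T)\Big[d_kP_k(T)-(-1)^{N+k}\sum_{l=N}^\infty d_le^{-(\varepsilon_l-\varepsilon_k)\tau}P_l(T)\Big],
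\end{equation}
and the moments (\ref{g})--(\ref{vg}) hold with
\begin{equation}
\label{alphaS}
\fl\qquad
\alpha_{N+j}=\frac{(N_1+j)(N_2+j)}{(\Ns+2j)(\Ns+2j-1)}\,e^{-(\Ns+2j)\tau}\qquad(j>-N).
\end{equation}
These are equations (46)--(49) of \cite{KP}. The opposite signs of (\ref{alphaO}) and (\ref{alphaS}) describe weak localization and antilocalization. They come from the fact that a step reverses the sign in the OE and preserves it in the SE.

%~~~~~~~~~~~~~~~~~~~~~ Section VI ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Universal Fluctuations}
\label{secUCF}

The exact crossover result for $\var(p)$ was omitted from \cite{KP} on account of its length. In terms of the entries (\ref{Fp}) it takes three lines. Write $[i,j]=F_{N+i,N+j}$, taken as zero if $N+i$ or $N+j$ is negative. The only entries of $F^{-+}$ that can be nonzero are $z_1=[-1,0]$, $z_2=[-1,1]$ and $z_3=[-2,0]$. Thus (\ref{var}) reads
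\begin{eqnarray}
\fl\qquad
\var(p)=z_1[0,-1]+z_2[1,-1]+z_3[0,-2]-(z_1+z_2-z_3)^2+2z_2z_3\nonumber\\
+(z_1-z_3)\sum_{j=0}^2[0,j]+z_2\sum_{j=0}^3[1,j]\nonumber\\
\label{vp}
+(z_1+z_2)\sum_{j=1}^3(-1)^j[-j,-1]+z_3\sum_{j=1}^4(-1)^j[-j,-2],
\end{eqnarray}
for both crossovers. As a check, at $\tau=0$ it gives $4/525$ for the OE with $N_1=N_2=1$ and $1/45$ for the SE with $N_1=N_2=2$. Both values also follow directly from (\ref{OE}) and (\ref{SE}).

Every $\gamma_n$ in (\ref{vp}) is multiplied by $\alpha_n$. For $N\ge4$ the variance is therefore a fixed polynomial in the $\alpha_n,b_n,\lambda_n$ with $|n-N|\le3$. Put $\rho=N_1N_2/\Ns^2$. Up to errors $\mathcal{O}(1/\Ns)$ these quantities equal
\begin{equation}
\alpha=\mp\rho\,e^{-\Ns\tau},\qquad b=1-2\rho,\qquad\lambda=\rho^2,
\end{equation}
with the upper sign for OE-UE. The errors are uniform in $\tau\ge0$, because $|e^{-(\Ns+2j)\tau}-e^{-\Ns\tau}|\le6\tau e^{-\Ns\tau/4}$ for $|j|\le3$.

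With these constant coefficients, $[i,j]=f_{j-i}$ depends only on $j-i$. The last two lines of (\ref{vp}) then add up to $2f_1^2$, and the whole expression becomes
\[
f_1f_{-1}+2f_2f_{-2}+f_1^2+2f_2^2=(1-2b)^2(\lambda+\alpha^2)+2(\lambda^2+\alpha^4).
\]
Here $1-2b=-a^2/\Ns^2$. Together with (\ref{vg}), this gives for both crossovers
\begin{eqnarray}
\fl\quad
\var(g)=\frac{N_1^2N_2^2}{\Ns^4}\big(1+e^{-2\Ns\tau}\big)+\mathcal{O}(1/\Ns),\\
\fl\quad
\var(p)=\frac{2N_1^4N_2^4}{\Ns^8}\big(1+e^{-4\Ns\tau}\big)+\frac{N_1^2N_2^2(N_1-N_2)^4}{\Ns^8}\big(1+e^{-2\Ns\tau}\big)+\mathcal{O}(1/\Ns),
\end{eqnarray}
uniformly in $N_1,N_2\ge4$ and $\tau\ge0$. These are the asymptotic results (54) and (55) of \cite{KP}.

%~~~~~~~~~~~~~~~~~~~~~ Section VII ~~~~~~~~~~~~~~~~~~~~~~~~
\section{Conclusion}
\label{secC}

We have rederived the jpd and all correlation functions of the transmission eigenvalues in the Brownian motion model for the OE-UE and SE-UE crossovers. The analytic content of the proof is the identity (\ref{h}), which makes all the coefficients in (\ref{jpd}) equal. Its algebraic content is the sign identity (\ref{sign}), whose matrix entries are already the expansion coefficients of the three kernels. The symmetry class and the parameter $\tau$ enter only through the constants $c_n$, and no normalization integral has to be evaluated.

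The derivation of (\ref{Rn}) from (\ref{jpd}) applies to any biorthogonal system for which the series converge absolutely and can be integrated termwise. The identity (\ref{h}), on the other hand, uses the absence of a power of $1-T$ from the Jacobi weight. This holds for all channel numbers in the transport problem. We make no claim about the more general Jacobi weights of \cite{SKP}.

%~~~~~~~~~~~~~~~~~~~~~ Appendices ~~~~~~~~~~~~~~~~~~~~~~~~
\appendix

\section{Jacobi polynomials}

We use the following standard facts about $P_n(T)=P_n^{0,a}(2T-1)$ for $a\ge0$; see sections 4.1--4.5 and 7.32 of \cite{Sz}. The polynomial $P_n$ has degree $n$, and
\begin{equation}
\label{ortho}
P_n(1)=1,\qquad\int_0^1T^aP_m(T)P_n(T)\,dT=\frac{\delta_{mn}}{d_n}.
\end{equation}
It satisfies the differential equation
\begin{equation}
\label{ode}
DP_n=-\varepsilon_nP_n,\qquad D=T^{-a}\frac{d}{dT}\,T^{a+1}(1-T)\frac{d}{dT},
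\end{equation}
and the bound
\begin{equation}
\label{bound}
\max_{0\le T\le1}|P_n(T)|=\frac{(n+a)!}{n!\,a!}\le(n+1)^a .
\end{equation}
For the transport moments only, we also need the recurrence relation
\begin{equation}
\label{rec}
TP_n=\frac{r_{n+1}}{d_n}P_{n+1}+b_nP_n+\frac{r_n}{d_n}P_{n-1},
\end{equation}
where $r_n$ is as in (\ref{alpha}) and
\begin{equation}
\label{bn}
b_n=r_{n+1}-r_n=1-\frac{r_n+r_{n+1}}{d_n}=\frac12+\frac{a^2}{2(d_n^2-1)}.
\end{equation}
The last fraction is read as zero when $a=0$.

\section{Quaternion determinant form}

Let $\hat S,\hat A,\hat B$ be the kernels of appendices G and H of \cite{KP}, evaluated at $x=2T-1$ and $y=2T'-1$. The parameter written there as $2b+1$ is our $a$, and the normalization constant of the polynomial of degree $n$ is $2^{a+1}/d_n$. Comparison with (\ref{SN})--(\ref{BN}) gives
\begin{equation}
\fl\qquad
2\hat S=\frac{w(T)}{w(T')}S_N,\qquad
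-2\hat A=\chi\,w(T)w(T')A_N,\qquad
2\hat B=\frac{B_N}{\chi\,w(T)w(T')}.
\end{equation}
Here $w=T^{(a-1)/2}$ and $\chi=-1/4$ for OE-UE, while $w=T^{(a+1)/2}$ and $\chi=4$ for SE-UE. These factors multiply the two rows and columns belonging to each $T_i$ by $\sqrt{\chi}\,w(T_i)$ and its reciprocal, so they leave the Pfaffian (\ref{Rn}) unchanged. The quaternion determinant of a self-dual matrix is a Pfaffian \cite{Dys70}, namely
\begin{equation}
\mathrm{Qdet}\left(\begin{array}{cc}\hat S_{ij}&\hat A_{ij}\\ \hat B_{ij}&\hat S_{ji}\end{array}\right)
=\Pf\left(\begin{array}{cc}-\hat A_{ij}&\hat S_{ij}\\ -\hat S_{ji}&\hat B_{ij}\end{array}\right).
\end{equation}
Hence (\ref{Rn}) is $2^n$ times the quaternion determinant (D.5) of \cite{KP}, the factor $2^n$ being the Jacobian of the change from $x$ to $T$.

\section*{References}
\begin{thebibliography}{99}

\bibitem{Bnkr} Beenakker C W J 1997 {\it Rev. Mod. Phys.} {\bf 69} 731

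\bibitem{For} Forrester P J 2006 {\it J. Phys. A: Math. Gen.} {\bf 39} 6861

\bibitem{Dys62} Dyson F J 1962 {\it J. Math. Phys.} {\bf 3} 1191

\bibitem{PM} Pandey A and Mehta M L 1983 {\it Commun. Math. Phys.} {\bf 87} 449; Mehta M L and Pandey A 1983 {\it J. Phys. A: Math. Gen.} {\bf 16} 2655

\bibitem{PS} Pandey A and Shukla P 1991 {\it J. Phys. A: Math. Gen.} {\bf 24} 3907

\bibitem{FNH} Forrester P J, Nagao T and Honner G 1999 {\it Nucl. Phys.} B {\bf 553} 601

\bibitem{SKP} Kumar S and Pandey A 2009 {\it Phys. Rev.} E {\bf 79} 026211; 2011 {\it Ann. Phys.} {\bf 326} 1877

\bibitem{KFP1} Frahm K and Pichard J-L 1995 {\it J. Physique} I {\bf 5} 877 (arXiv:cond-mat/9504097)

\bibitem{KFP2} Frahm K and Pichard J-L 1995 {\it J. Physique} I {\bf 5} 847 (arXiv:cond-mat/9504098)

\bibitem{KP} Kumar S and Pandey A, Jacobi crossover ensembles of random matrices and statistics of transmission eigenvalues, arXiv:1105.4353

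\bibitem{Dys70} Dyson F J 1970 {\it Commun. Math. Phys.} {\bf 19} 235

\bibitem{TW} Tracy C A and Widom H 1998 {\it J. Stat. Phys.} {\bf 92} 809

\bibitem{Rains} Rains E M 2000 Correlation functions for symmetrized increasing subsequences, arXiv:math/0006097

\bibitem{BR} Borodin A and Rains E M 2005 {\it J. Stat. Phys.} {\bf 121} 291

\bibitem{dB} de Bruijn N G 1955 {\it J. Indian Math. Soc.} {\bf 19} 133

\bibitem{Sin} Sinclair C D 2008 Correlation functions for $\beta=1$ ensembles of matrices of odd size, arXiv:0811.1276

\bibitem{FM} Forrester P J and Mays A 2008 A method to calculate correlation functions for $\beta=1$ random matrices of odd size, arXiv:0809.5116

\bibitem{Dem} Demni N 2009 Beta Jacobi processes, arXiv:0901.0324

\bibitem{AFNM} Adler M, Forrester P J, Nagao T and van Moerbeke P 2000 {\it J. Stat. Phys.} {\bf 99} 141

\bibitem{FR} Forrester P J and Rains E M 2004 {\it Probab. Theory Relat. Fields} {\bf 130} 518 (arXiv:math-ph/0211041)

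\bibitem{Ok} Okada S 1989 {\it J. Combin. Theory} A {\bf 51} 1

\bibitem{St} Stembridge J R 1990 {\it Adv. Math.} {\bf 83} 96

\bibitem{BBNV} Betea D, Bouttier J, Nejjar P and Vuleti\'c M 2017 The free boundary Schur process and applications I, arXiv:1704.05809

\bibitem{BD} Breuer J and Duits M 2017 {\it J. Amer. Math. Soc.} {\bf 30} 27

\bibitem{Sz} Szeg\H{o} G 1975 {\it Orthogonal Polynomials} 4th edn (Providence, RI: American Mathematical Society)

\end{thebibliography}

\end{document}
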